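# The Worst-Case Delay of Non-Preemptive Scheduling for Jobs with Random Resource Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with random requirements for a single resource arrive as a Poisson process and are packed into $L$ unit-capacity servers. Their service times are exponential and unknown to the scheduler. Fix $k\ge3$, let every requirement exceed $1/(k+1)$, and let the load be a fraction $1-\epsilon$ of the maximum throughput, with $\epsilon L$ below a constant depending on $k$. We show that the smallest average queue size achievable without preemption, in the worst case over requirement distributions, is
$$\Theta\big(\epsilon^{-2+1/(k-1)}\big).$$
The upper bound is attained by an algorithm that knows neither the distribution nor the load. The lower bound holds for policies that know both, and one fixed continuous density forces the same exponent. We also determine the value of preemption: with $\varphi\le\ln^{-3}(1/\epsilon)$ preemptions per job, the answer becomes $\Theta\big(\epsilon^{-1}/(\varphi+\epsilon^{1-1/(k-1)})\big)$. For fixed $L$ and no minimum requirement, the supremum of the non-preemptive exponents is $2$.

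## I. Introduction

A cluster scheduler places jobs on servers so that the memory, or another bottleneck resource, of each server is not exceeded. Production workloads contain so many distinct requirements that a short list of job types describes them poorly. Psychas and Ghaderi [1] therefore modeled requirements by an arbitrary, unknown distribution. They characterized the maximum throughput and, given a minimum job size, designed non-preemptive algorithms that attain $1/2$ and $2/3$ of it.

The obstacle to doing better is that approaching the maximum throughput takes an ever finer classification of jobs, and hence ever more server configurations. A server that cannot interrupt its jobs loses capacity whenever it changes configuration. It must therefore change slowly, and jobs wait for their configuration to come around. Throughput results do not say how much of this waiting is unavoidable.

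We determine its worst-case order. It grows polynomially faster than with preemption, and its exponent is set by the number of jobs that can share a server.

### A. Related Work

For finitely many types, non-preemptive policies with throughput guarantees are based on MaxWeight [3], [4], randomized placeholders [5], or stalling [6]. Chen, Grosof and Berg [7] move among precomputed configurations and bound the resulting response time.

For continuous requirements, the closest work after [1] is by Yao, Kowalik and Grosof [2]. They give throughput-optimal families of preemptive and non-preemptive policies for Lipschitz densities, with several resources. Their discretization is chosen from the load and the distribution, and they study delay by simulation. To our knowledge, the optimal heavy-traffic order of non-preemptive delay for general requirement distributions has not been determined before.

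In bin packing with queues [8], [9], a fresh bin appears at every step, so changing configuration is free. For uniform sizes, Shah and Tsitsiklis [9] place the optimal queue size between orders $\epsilon^{-1}\ln(1/\epsilon)$ and $\epsilon^{-1}\ln^{3/2}(1/\epsilon)$.

Our proofs draw on several known ideas. Classes of equal probability come from linear grouping [10]. Our ordering of configurations is a spanning path of low crossing number in the sense of Chazelle and Welzl [11]. Lemmas 2 and 3 are an elementary queueing version of upward matching [12], [13]. The hard distributions adapt Behrend's use of digits and convexity [14], and the link between tour length and delay is familiar from dynamic vehicle routing [15].

### B. Main Contributions

All results concern one resource, Poisson arrivals and exponential service times.

1. **Characterization of the Optimal Queue Size.** For sizes above $1/(k+1)$, $k\ge3$, and small $\epsilon L$, we find the worst-case optimal queue size up to factors depending only on $k$. This covers every preemption budget from $0$ to $\ln^{-3}(1/\epsilon)$ per job (Theorem 1). A single continuous density forces the non-preemptive exponent (Theorem 2).
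2. **An Oblivious Algorithm of Optimal Order.** The non-preemptive algorithm SWEEP is given only $k$ and $L$. For the same distributions, it achieves $O(\epsilon^{-2+1/(k-1)})$ for every $L$ (Theorem 3).
3. **Spare Servers and Small Jobs.** With a known distribution and a minimum job size, the polynomial penalty disappears once $\epsilon L$ exceeds a constant times $\ln(2L)$. For any fixed known distribution and fixed $L$, the exponent is at most $2$ (Propositions 4 and 5).

## II. System Model and Definitions

*Cluster and Job Model.* There are $L$ servers of capacity $1$. Job sizes are i.i.d. copies of $R\in(0,1]$, with distribution $F$ and mean $\bar R$. The sizes in a server must sum to at most $1$. Let $\mathcal F_k$ be the set of distributions on $(1/(k+1),1]$. Under such a distribution a server holds at most $k$ jobs.

*Queueing Model.* Time is continuous, as in [2], [6], and the system starts empty. Jobs arrive as a Poisson process of rate $\lambda$ and have independent exponential service times of mean $1$. A policy may randomize and use the whole history, but it learns a service time only when that service ends.

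A *preemption* removes an unfinished job from its server; a migration counts as one. A policy has *budget* $\varphi$ if its long-run number of preemptions per arrival is almost surely at most $\varphi$. Let $Q(t)$ be the number of waiting jobs. We write $\overline Q$ and $\underline Q$ for the upper and lower limits of $t^{-1}\int_0^tQ(s)\,ds$. All bounds on them hold almost surely.

*Maximum Supportable Workload.* Let $c_k$ be the supremum of those $c$ for which some random vector $(X_1,\dots,X_k)\ge0$ with $\sum_iX_i\le1$ satisfies
$$\sum_{i=1}^k\mathbb P(X_i\ge s)\ \ge\ c\,\mathbb P(R\ge s)\qquad\text{for all }s\in(0,1].\tag{1}$$
Then $1\le c_k\le\min\{k,1/\bar R\}$. Put $\rho_k^\star=Lc_k$ and $\rho^\star=\sup_k\rho_k^\star$. The number $\rho^\star$ lies between the upper-rounded and lower-rounded workloads of every partition, so it is the maximum supportable workload of [1, Theorem 1]. If $F\in\mathcal F_k$, coordinates of size at most $1/(k+1)$ are useless, so $\rho^\star=\rho_k^\star$.

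Unless stated otherwise, $\lambda=(1-\epsilon)\rho^\star$ with $0<\epsilon\le1/2$. We set
$$\beta=1-\frac1{k-1}.$$
The symbol $C_k$ denotes a constant that depends only on $k$ and may change from line to line.

## III. Characterization of the Optimal Queue Size

**Theorem 1.** *For every $k\ge3$ there is $a_k>0$ such that the following holds whenever $\epsilon L\le a_k$ and $0\le\varphi\le\ln^{-3}(1/\epsilon)$.*

*(a) For every $F\in\mathcal F_k$, some policy with budget $\varphi$, non-preemptive if $\varphi=0$, has*
$$\overline Q\le\frac{C_k}{\epsilon(\varphi+\epsilon^\beta)}.$$

*(b) There is $F\in\mathcal F_k$, depending only on $k$ and $\epsilon$, for which every policy with budget $\varphi$ has*
$$\underline Q\ge\frac{a_k}{\epsilon(\varphi+\epsilon^\beta)}.$$

*Proof.* Part (a) follows from Theorem 3 when $\varphi\le\epsilon^\beta$, and from Proposition 3 otherwise. Part (b) is proved in Appendices D and E. We outline it here for $\varphi=0$.

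We construct order $1/\epsilon$ bundles of $k$ jobs, such that every other packing wastes much more than $\epsilon$. The bundles are spread over a $(k-1)$-dimensional hyperplane, at mutual distance $\Omega(\epsilon^{1/(k-1)})$. Jobs leave one at a time, so moving between bundles wastes capacity in proportion to their distance. Visiting most bundles therefore wastes $\Omega(\epsilon^{-\beta})$. The cluster can afford waste only at rate $\epsilon L$, so $\Omega(\epsilon^{-1-\beta})$ jobs arrive during such a tour. ∎

Thus fewer than $\epsilon^\beta$ preemptions per job do not improve the worst-case order. Beyond that point, the queue falls in inverse proportion to the budget.

The exponent does not rely on changing the distribution with the load.

**Theorem 2.** *For every $k\ge3$ there is one $F\in\mathcal F_k$ with a continuous density such that, for every fixed $L$ and all sufficiently small $\epsilon$, every non-preemptive policy has*
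$$\underline Q\ge\epsilon^{-1-\beta}\exp\big(-C_k\sqrt{\ln(1/\epsilon)}\big).$$

*Proof.* We superpose the construction at infinitely many scales. See Appendices D and E. ∎

## IV. Sweep Based Scheduling

In this section $k\ge2$ and $F$ is arbitrary. Each server is divided into $k$ *slots* whose sizes change over time.

### A. Partition and Associated Configurations

Order jobs by size, breaking ties by independent uniform labels. A partition $\Pi$ cuts this order into consecutive classes $1,\dots,K$, where $K\ge2$. For $j<K$, let $r_j$ be the size at the upper boundary of class $j$. Put $r_K=1$ and $r_0=0$. Let $P_j$ be the probability that a job has class at least $j$. The partition is *balanced* if
$$\Big|P_j-\frac{K-j+1}{K}\Big|\le\frac1K\qquad\text{for all }j.$$

A *configuration* is a vector of *levels* $x\in\{0,\dots,K\}^k$ with $\sum_ir_{x_i}\le1$. A slot of level $j$ can hold any job of class at most $j$. Write $n_j(x)=|\{i:x_i\ge j\}|$ and $q_j=(K-j+3)/K$. Let $c_\Pi$ be the largest $c$ such that
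$$\sum_x\alpha_xn_j(x)\ge c\,q_j,\qquad j=1,\dots,K,\tag{2}$$
for some probability vector $\alpha$ on configurations. We may restrict this linear program to coordinatewise maximal configurations. A basic optimal solution then uses at most $K$ configurations, and they are pairwise incomparable.

**Lemma 1.** *Every partition has $c_\Pi\ge1/2$. If $\Pi$ is balanced, then*
$$c_\Pi\ge\frac{c_k}{1+4c_k/K}\ge\Big(1-\frac{4k}K\Big)c_k.$$

*Proof.* The configuration $(K,0,\dots,0)$ gives $c_\Pi\ge1/q_1\ge1/2$.

Now take a solution of (1), and round each $X_i$ to the largest level $j$ with $r_j\le X_i$. With $P_{K+1}=0$, the resulting random configuration satisfies
$$\mathbb E\,n_j\ge c\,\mathbb P(R\ge r_j)\ge cP_{j+1}\ge c(q_j-4/K).$$
Add $(K,0,\dots,0)$ with weight $4c/K$ and normalize. ∎

### B. Ordering the Configurations

A slot that rises through level $j$ must wait for other slots to shrink, and meanwhile it cannot serve classes $j$ and above. We therefore want an order in which no level is crossed often. Incomparability saves one dimension in the following bound.

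**Proposition 1.** *Let $m=\lceil K^{1/(k-1)}\rceil$. Any set of at most $K$ pairwise incomparable points of $\mathbb Z^k$ can be listed so that, for all $i$ and $j$, the indicator $\mathbf 1\{x_i\ge j\}$ changes at most $(2k+3)m^{k-2}$ times along the list.*

*Proof.* For each $i$, sort the points by $x_i$ and cut them into $m$ consecutive blocks of at most $m^{k-2}$ points. Let $b_i(x)$ be the block of $x$. List the points lexicographically by $(b_1,\dots,b_k)$. By incomparability,
$$\text{no two points satisfy }b_i(x)<b_i(y)\text{ for all }i.\tag{3}$$

Outside one block, $\mathbf 1\{x_i\ge j\}$ equals $\mathbf 1\{b_i(x)\ge h\}$ for some $h$. That block adds at most $2m^{k-2}$ changes. Since upward and downward changes alternate, it suffices to show that $\mathbf 1\{b_i\ge h\}$ changes upward at most $km^{k-2}$ times.

Call the points with a common value of $(b_1,\dots,b_{k-2})$ a *column*. Fewer than $m^{k-2}$ changes occur between columns. If $i<k$, each column contains at most one upward change, which is enough.

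Let $i=k$. Label an upward change from $x$ to $y$ inside a column by $(b_1(x),\dots,b_{k-1}(x))$. Points sharing these $k-1$ indices are consecutive and sorted by $b_k$, so different changes have different labels.

Suppose the label of a change $(x',y')$ exceeds that of $(x,y)$ in every coordinate. Then $b_l(x)<b_l(x')\le b_l(y')$ for $l<k$, and $b_k(x)<h\le b_k(y')$. This contradicts (3). Hence each line parallel to $(1,\dots,1)$ contains at most one label. At most $(k-1)m^{k-2}$ such lines cover $\{1,\dots,m\}^{k-1}$. ∎

### C. The SWEEP Algorithm

Each slot has a clock. It *rings* when the slot's job finishes or, if the slot is empty, when a simulated exponential timer of mean $1$ expires. The clocks may be taken to be independent rate-$1$ Poisson processes, independent of the arrivals.

**1. Setting the plan.** Given $\Pi$, take a basic optimal solution of (2) and order its configurations by Proposition 1. Lay them along $[0,L]$ in this order, giving $x$ an interval of length $L\alpha_x$. Put $\chi=k(2k+3)m^{k-2}$ and
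$$T=20k^2K\chi/L.\tag{4}$$
Server $\ell$ moves at constant speed from $\ell-1$ to $\ell$ and back in each period of length $T$. Its position gives a *planned level* $y_\sigma(t)$ for each of its slots $\sigma$. We take $y_\sigma$ right-continuous, and continuous at the turning points.

**2. Job scheduling.** Suppose slot $\sigma$ rings at time $t$. For each slot of its server, take the last ring before $t$, or the start of the plan if there is none. Let $a$ be the earliest of these $k$ times. Slot $\sigma$ receives the *actual level*
$$\min_{a\le s\le t}y_\sigma(s).\tag{5}$$
It admits a job from the highest nonempty class not above this level. If there is none, it stays empty until its next ring.

This rule respects capacity. At any moment, let $t_0$ be the earliest of the most recent rings of a server's slots, with the same convention. The window used in (5) for each job now in the server contains $t_0$. So the job in slot $\sigma$ has class at most $y_\sigma(t_0)$, and these levels form a configuration.

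**3. Updating the partition.** After $n=2,4,8,\dots$ arrivals, compute the empirical arrival rate $\hat\lambda$. For $K=2,4,\dots,n$, form the partition that splits the sample into $K$ equal classes. The *candidate*, if there is one, is the first of these with
$$Lc_\Pi\ge(1+1/K)\hat\lambda .$$
Keep the current partition if it is balanced for the sample, satisfies $Lc_\Pi\ge\hat\lambda$, and has no more classes than the candidate. Otherwise adopt the candidate: let the servers empty, then start its plan. If there is no candidate, change nothing. The servers idle until the first adoption.

For fixed $k$, program (2) has size polynomial in $K$. Appendix B shows that almost surely all late updates stop at some $K\le32k/\epsilon$.

### D. Delay Guarantee

We analyze a general plan of feasible configurations that is $T$-periodic, piecewise constant, right-continuous, and continuous at multiples of $T$. Let $\mu_j$ be the time-average number of slots with planned level $j$. Consider three conditions.

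- **(P1)** The servers together change planned configuration at most $2K$ times per period.
- **(P2)** $\mu_j+\dots+\mu_K\ge\lambda P_j+L/(2K)$ for every $j\ge1$.
- **(P3)** For every $j\ge1$, planned levels rise from below $j$ to at least $j$ at most $\chi$ times per period in total.

**Proposition 2.** *Suppose (P1)–(P3) hold, with $\chi\ge1$ and $T$ given by (4). Starting from empty servers and any finite queue, rule (5) gives*
$$\overline Q\le C_kK\big(\chi+\ln^3(2K)\big).$$

*Proof.* The queue is bounded by the excess of arrivals over rings in a staircase-shaped region of the time–level plane. The margin in (P2) absorbs both the random fluctuations and the rings whose level is lowered by (5). Appendix A gives the full proof. ∎

**Theorem 3.** *Let $k\ge2$, let $F$ and $L$ be arbitrary, and let $\lambda=(1-\epsilon)\rho_k^\star$ with $0<\epsilon<1$. SWEEP, given only $k$ and $L$, never preempts and has*
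$$\overline Q\le C_k\big(\epsilon^{-1-\beta}+\epsilon^{-1}\ln^3(2/\epsilon)\big).$$
*For $k\ge3$ this is $O(\epsilon^{-2+1/(k-1)})$, uniformly in $F$ and $L$.*

*Proof.* The updates almost surely settle on a partition with $K=O(k/\epsilon)$ whose plan satisfies (P1)–(P3). See Appendix B. ∎

The theorem gives full throughput whenever $\rho_k^\star=\rho^\star$. Besides $\mathcal F_k$, this includes every $F$ symmetric about $1/2$, where $(X_1,X_2)=(R,1-R)$ shows $c_2=2=1/\bar R$. For uniform sizes on $(0,1)$, for example, $O(\epsilon^{-1}\ln^3(2/\epsilon))$ is achievable without preemption.

## V. Incorporating Preemption, Spare Servers and Small Jobs

The policies in this section may use $F$ and $\lambda$. The proofs are in Appendix C.

**Proposition 3.** *For $F\in\mathcal F_k$, any $L$ and $0<\varphi\le1$, some policy with budget $\varphi$ has*
$$\overline Q\le C_k\epsilon^{-1}\big(\varphi^{-1}+\ln^3(2/\epsilon)\big).$$

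In Theorem 1, adding servers does not reduce the worst-case queue size as long as $\epsilon L\le a_k$. This restriction is necessary up to a logarithm.

**Proposition 4.** *There is an absolute constant $C_0$ such that, if $F\in\mathcal F_k$ and $\epsilon L\ge C_0\ln(2L)$, some non-preemptive policy has $\overline Q\le C_k\epsilon^{-1}\ln^3(2/\epsilon)$.*

Finally, we remove the minimum job size.

**Proposition 5.** *Fix $L$ and any $F$ on $(0,1]$. As $\epsilon\to0$, some non-preemptive policy has $\overline Q=O(\epsilon^{-2}\ln(1/\epsilon))$, with a constant depending on $F$ and $L$.*

Theorems 2 and 3 and Proposition 5 combine as follows.

**Corollary 1.** *Fix $L$. Let $\gamma(F)$ be the infimum of those $\gamma$ for which non-preemptive policies achieve $\overline Q=O(\epsilon^{-\gamma})$ as $\epsilon\to0$. Then*
$$\max_{F\in\mathcal F_k}\gamma(F)=2-\frac1{k-1}\quad(k\ge3),\qquad\qquad\sup_F\gamma(F)=2.$$

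## VI. Discussion and Open Problems

The lower bound uses the fact that jobs finish one at a time. In the slotted model of [1], all jobs in a server can finish in the same slot, which permits a free change of configuration. Our lower bound does not apply to that model at a fixed slot length.

The density in Theorem 2 is continuous but oscillates rapidly, and the worst exponent for Lipschitz densities remains open. So do the range $a_k<\epsilon L<C_0\ln(2L)$, general service times, and multiple resources.

SWEEP stores past job sizes, sometimes leaves usable space idle, and has unoptimized constants. We have not evaluated it on traces. It would be useful to reach the same order with a rule that looks only at the current queue.

## Appendix: Proofs

### A. Proof of Proposition 2

An *offer* of level $i$ removes a waiting job from the highest nonempty class not above $i$, if there is one. Each ring is an offer at its actual level.

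**Lemma 2.** *For any finite sequence of arrivals and offers, there are indices $e_1\ge\dots\ge e_K\ge0$ such that the final queue size is at most*
$$Q(0)\mathbf 1\{e_K=0\}+\sum_j(A_j-S_j),$$
*where $A_j$ and $S_j$ count the class-$j$ arrivals and level-$j$ offers after event $e_j$.*

*Proof.* Let $e_0$ be the last index. Let $e_j$ be the largest $e\le e_{j-1}$ such that class $j$ is empty after event $e$, or $0$ if there is none. The final length of class $j$ is $A_j$ minus its removals after $e_j$, plus its initial length if $e_j=0$.

Consider a level-$i$ offer with index $e>e_i$. Then $e_j<e\le e_{j-1}$ for some $j\le i$. Class $j$ is nonempty after this offer, hence also before it. So the offer removes a job of some class $j'\in[j,i]$, and $e>e_j\ge e_{j'}$. Each counted offer therefore produces a distinct counted removal. ∎

A *staircase* is an integer sequence $0\le\tau_1\le\dots\le\tau_K$. We put $\tau_0=0$.

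**Lemma 3.** *Let $g\ge1$ and $W=10kKg$. Let $X_{j,n}$, for $1\le j\le K$ and $n\ge1$, be independent. Suppose $\ln\mathbb Ee^{\theta X_{j,n}}\le w_j\theta^2$ for $0\le\theta\le1$, where $w_j\ge0$ and $\sum_jw_j\le W$. Then*
$$\mathbb E\sup_\tau\Big(\sum_j\sum_{n\le\tau_j}X_{j,n}-g\tau_K\Big)\le C_kK\ln^3(2K).$$

*Proof.* Build a binary search tree on $\{1,\dots,K\}$ by repeatedly choosing weighted medians, with weights $w_j+W/K$. A node $v$ has an interval $[a_v,b_v]$ and a pivot $j_v$. At depth $i$, its interval has weight between $W/K$ and $2W2^{-i}$. So there are at most $\Lambda=\log_2(4K)$ depths.

The region $\{(j,n):n\le\tau_j\}$ is the disjoint union of the rectangles
$$[j_v,b_v]\times(\tau_{a_v-1},\tau_{j_v}].$$
Indeed, the pivots not exceeding $j$ on the search path to $j$ increase to $j$, and their time intervals tile $(0,\tau_j]$. Nodes of equal depth have disjoint time intervals.

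For $v$ at depth $i$, put $\theta_v=\min\{1,2^ig/(4\Lambda W)\}$. Let $X_v(s,s')$ be the sum of the variables in $[j_v,b_v]\times(s,s']$. Apply Markov's inequality to $e^{\theta_vX_v(s,s')}$ and sum over integers $0\le s<s'$. Since $\sum_{s'}s'(s'+1)^{-3}<1$, there is $G_v\ge0$ with $\mathbb P(G_v>y)\le e^{-y}$ such that, for all $s\le s'$,
$$X_v(s,s')\le\frac{g(s'-s)}{2\Lambda}+\frac{3\ln(s'+1)+G_v}{\theta_v}.$$

Over the rectangles of a staircase, the first terms sum to at most $g\tau_K/2$. Moreover,
$$B:=\sum_v\theta_v^{-1}\le K+40kK\Lambda^2.$$
The expectation in the lemma is therefore at most
$$B+\sup_{x\ge0}\big(3B\ln(x+1)-x/2\big)\le B+3B\ln(6B).\qquad∎$$

We now prove the proposition. Put $g=2k^2\chi$ and $W=kLT=10kKg$. By (4), the margin in (P2) amounts to $LT/(2K)=5g$ per period. Also $\lambda T\le W$. Extend the arrivals, the clocks and the plan to negative times, and fix $t=nT$.

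**Lost rings.** For a staircase $\tau$, let
$$U=\{(s,j):t-\tau_jT<s\le t\}.$$
This set is closed under increasing the level and under increasing the time up to $t$. Call a ring *lost* if it lies in $U$ at its planned level but not at its actual level.

Only servers with nonconstant plans lose rings, and by (P1) there are at most $K$ of them. The curves $s\mapsto(s,y_\sigma(s))$ of their slots enter $U$ at most
$$E=\chi\tau_K+kK$$
times in total. Indeed, (P3) allows $\chi$ entrances inside each period. Each slot has the same planned level at all period boundaries, so it enters at a boundary at most once.

At each such entrance, mark all $k$ slots of that server. A mark is erased when its slot rings. Call a ring *exposed* if its server has a mark just before it, and let $Z_\tau$ count the exposed rings up to time $t$.

Every lost ring is exposed. If the curve stayed in $U$ throughout the window in (5), the closure of $U$ in time would put the actual level in $U$. So the window of a lost ring contains an entrance, and some slot has not rung since that entrance.

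Conditional on the ring times of the servers, the ringing slots are independent and uniform. An exposed ring therefore erases a mark with conditional probability at least $1/k$. Multiply by $e^{1/(2k)}$ at each exposed ring and by $1/2$ at each erasure. The product is a supermartingale, because $e^{1/(2k)}(1-1/(2k))\le1$. There are at most $kE$ erasures, so
$$\mathbb Ee^{Z_\tau/(2k)}\le2^{kE}.$$

At most $(x+1)^{K-1}$ staircases have $\tau_K=x$. A union bound gives $G\ge0$ with $\mathbb P(G>y)\le2e^{-y}$ such that, for all $\tau$,
$$Z_\tau\le2k\big(kE+(K+1)\ln(\tau_K+1)+G\big)\le2g\tau_K+C_kK\ln(2K)+2kG.\tag{6}$$

**The queue at time $t$.** Apply Lemma 2 to $[0,t]$. Let $s_j$ be the time of event $e_j$, with $s_j=0$ if $e_j=0$, and put $\tau_j=\lfloor(t-s_j)/T\rfloor$. Then $A_j$ is at most the number of class-$j$ arrivals in the last $\tau_j+1$ periods. Also, $\sum_jS_j$ is at least the number of rings in $U$ at planned level, minus $Z_\tau$.

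Write $\lambda_j$ for the arrival rate of class $j$. For any fixed staircase, the means of these arrival and ring counts differ by
$$\lambda T+T\sum_j(\tau_j-\tau_{j-1})\sum_{i\ge j}(\lambda_i-\mu_i)\le W-5g\tau_K,$$
using (P2).

The counts by level and period are independent Poisson variables. So Lemma 3 applies to the centered arrival counts and to the negatives of the centered ring counts. Simultaneously for all staircases, the two fluctuations sum to at most $g(2\tau_K+1)$ plus a variable of mean at most $C_kK\ln^3(2K)$. Combining this with (6),
$$Q(nT)\le Q(0)\mathbf 1\{\tau_K=n\}-g\tau_K+Y_n\le(Q(0)-gn)^++Y_n,$$
where $\mathbb EY_n\le C_kK(\chi+\ln^3(2K))$.

Here $Y_n$ is a fixed function of the arrivals and clocks viewed backward from $nT$. The sequence $(Y_n)$ is therefore stationary and ergodic. Within a period, the queue grows by at most that period's arrivals, whose mean is at most $W$. The ergodic theorem completes the proof. ∎

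### B. Proof of Theorem 3

Suppose $\Pi$ is balanced for $F$ and $Lc_\Pi\ge\lambda$. Its plan satisfies (P1) and (P3) by Proposition 1, since each boundary between configurations is crossed at most once in each direction per period. It satisfies (P2) because
$$\sum_{i\ge j}\mu_i\ge Lc_\Pi q_j\ge Lc_\Pi(P_j+1/K)\ge\lambda P_j+L/(2K).\tag{7}$$

Let $K^*$ be the least power of two that is at least $16k/\epsilon$. By the Glivenko–Cantelli theorem and the strong law, there is almost surely an $n_0\ge K^*$ after which both of the following always hold:

- all empirical tail probabilities are within $1/(2K^*)$ of the true ones;
- $|\hat\lambda/\lambda-1|\le1/(4K^*)$.

After $n_0$, the sample partition with $K^*$ classes is balanced for $F$. By Lemma 1 it satisfies
$$Lc_\Pi\ge(1-\epsilon/4)\rho_k^\star\ge(1+3\epsilon/4)\lambda\ge(1+1/K^*)\hat\lambda.$$
So a candidate exists and has $K\le K^*$.

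A partition adopted after $n_0$ stays balanced for every later sample. It also satisfies
$$Lc_\Pi\ge\Big(1+\frac1K\Big)\Big(1-\frac1{4K^*}\Big)\lambda\ge\Big(1+\frac1{4K^*}\Big)\lambda,$$
which is at least every later $\hat\lambda$. It can thus be replaced only by a partition with fewer classes. Hence there are finitely many adoptions.

The last partition has $K\le K^*$ and passes all late tests. Taking limits, it is balanced for $F$ and has $Lc_\Pi\ge\lambda$.

The last adoption time need not be a stopping time, so we argue as follows. For each adoption, consider the system that keeps that plan forever. Whenever the partition has the two properties above, Proposition 2 applies to this system, conditionally on the history at the start of the plan. There are countably many such systems, and the true system eventually coincides with one of them. The theorem follows from $K\le32k/\epsilon$ and $\chi\le C_kK^\beta$. ∎

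### C. Proofs of Propositions 3–5

In all three proofs the classes have probability exactly $1/K$. In the first two, $K=\lceil16k/\epsilon\rceil$, so Lemma 1 gives $Lc_\Pi\ge(1-\epsilon/4)\rho^\star$. Note that $\lambda\ge L/2$.

*Proof of Proposition 3.* Use the plan of Section IV-C, but take $\chi=\lceil1/\varphi\rceil$ in (4). Conditions (P1) and (P2) still hold. Let every ring make an offer at its planned level. At the start, and whenever a server changes configuration, return its jobs to the queue and refill each slot by an offer at its new level. The preemption rate is at most $2kK/T\le\varphi\lambda$.

Follow Appendix A, treating returned jobs as arrivals and refills as offers in Lemma 2. No ring is lost, so (P3) is not needed.

A slot's *stay* runs from one refill to the next change of configuration. Pair each return with the refill that began its stay, and let $j$ be the level of that stay. The returned job has class at most $j$, so it is counted only if it comes after $e_j$. It is then cancelled by its refill, unless the stay contains $e_j$. There are at most $2kK$ stays per period, and each contains its own $e_j$ in at most one of its periodic repetitions.

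The bound on $Q(nT)$ therefore grows by at most $2kK$. Returns within a period add at most another $2kK$. The bound of Proposition 2 follows, with $\chi=\lceil1/\varphi\rceil$. ∎

*Proof of Proposition 4.* Form a bin packing instance with item sizes $r_1,\dots,r_K$ and exactly $\lceil\lambda q_j\rceil$ items of level at least $j$. Scale the solution of (2) by $\lambda/c_\Pi$ and add one bin with a single level-$K$ slot. Since slots can hold smaller items, this covers the instance fractionally with at most $(1-3\epsilon/4)L+1$ bins.

Hoberg and Rothvoss [16, Theorem 2] prove that an instance whose configuration linear program has value $v$ can be packed into $v+O(\log v)$ bins. For large $C_0$, our items therefore fit into $L$ bins, with at most $k$ items in each. Use these bins as a constant plan. It satisfies (P1) and (P3) with $\chi=1$, and (P2) holds because $\lambda q_j\ge\lambda P_j+L/(2K)$. Apply Proposition 2. ∎

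*Proof of Proposition 5.* Put $c=\rho^\star/L\le1/\bar R$. Take a solution of (1), of any dimension, with value $c'$ close to $c$. By a monotone coupling we can shrink or delete slots until equality holds in (1). The mean number of nonzero slots is then $c'$.

Split each vector with $n$ nonzero slots into $\lceil n/k\rceil$ vectors with at most $k$, and normalize. Letting $c'\to c$ gives $1/c_k\le1/c+1/k$. With $k=K=\lceil10c/\epsilon\rceil$, Lemma 1 yields $c_\Pi\ge(1-\epsilon/2)c$.

Set $T=4K(1+\ln(kL))/\epsilon$. In each cycle, go through the configurations of a basic optimal solution of (2). All servers hold $x$ for time $\alpha_xT$, and then admit nothing until every slot has rung. The pauses in a cycle have total mean at most $\epsilon T/4$ and total variance at most $2K$.

By (2), each ring in a holding phase can be assigned independently to a class not above its level, or discarded, so that every class receives a Poisson number $S$ of rings per cycle with mean $Lc_\Pi T/K$. Such a ring admits a job of its class that arrived before the cycle, if one is waiting.

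The number $A$ of arrivals to a class in a cycle is independent of $S$. It has mean at most $(1-3\epsilon/4)\rho^\star T/K$ and variance $O(T/K)$. The class backlog at cycle starts obeys $B'=(B-S)^++A$. Kingman's bound [17] gives, in stationarity,
$$\mathbb E(B-S)^+\le\frac{\operatorname{Var}A+\operatorname{Var}S}{2\,\mathbb E(S-A)}=O(1/\epsilon).$$
The total backlog at the start of a cycle thus has mean $O(K/\epsilon+T)$, and it is independent of that cycle's length. Arrivals during the current cycle add $O(T)$ to the time average. The ergodic theorem gives $\overline Q=O(K/\epsilon+T)$. ∎

### D. The Hard Distributions

Fix $k\ge3$ and put $d=k-1$. A job has a *scale* $n\ge1$, a *color* $i\in\{1,\dots,k\}$ and an *index* $p$. Scale $n$ has probability $\pi_n$ and two positive integer parameters $b=b_n$ and $m=m_n$. Put $D=dm$ and $M=12k^2b$. Given the scale, the color is uniform, and the index is independently uniform on $\{1,\dots,b\}^D$. There are $J_n=b^D$ indices. The scheduler may observe all three attributes.

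Split $p$ into blocks $p_1,\dots,p_d\in\mathbb Z^m$. Define symmetric integer matrices as follows.

- $B_1$ is the identity.
- For $2\le i\le d$, the vector $B_ip$ is obtained from $p$ by adding $p_1+p_i$ to blocks $1$ and $i$.
- $B_k=-(B_1+\dots+B_d)$.

For $2\le i\le d$ we have $p^\top B_ip=|p|^2+|p_1+p_i|^2$. So $B_1,\dots,B_d$ are positive definite. Their absolute row sums are at most $3$.

Let $f(y)=\sum_{s=1}^Dy_sM^{-s}$. If $y\in\mathbb Z^D$ and $\|y\|_\infty\le3db$, then
$$|f(y)|\le\frac1{4k},\qquad\text{and}\qquad|f(y)|\ge\tfrac12M^{-s}\ \text{ if }y_s\text{ is the first nonzero entry of }y.\tag{8}$$

For $i\le d$ put $o_i=(k+1)^i$ and $\omega_i=1$. Put $o_k=-\sum_{i\le d}o_i$ and $\omega_k=-d$. Define
$$\kappa=\frac1{4k^2(k+1)^k},\qquad z_n=(4k)^{-n-1},$$
$$u_n=\kappa z_nM^{-D},\qquad\delta_n=\tfrac12\kappa z_nM^{-m},\qquad\eta_n=\frac{u_n}{6k^2Db^2}.$$
Note that $\delta_n\ge u_n$. A job of type $(n,i,p)$ has *weight*
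$$w=\frac1k+\kappa\Big(o_i+z_n\big(\omega_i+f(B_ip)\big)\Big)$$
and size
$$R=w+\eta_n\Big(p^\top B_ip-\frac{\xi}{2k}\Big),$$
where $\xi$ is independent and has the symmetric triangular density on $(0,1)$.

We have $|w-1/k|\le1/(4k^2)$. Since $|p^\top B_ip|\le3dDb^2$, we also have $|R-w|\le u_n/(2k)$. Hence $F\in\mathcal F_k$.

A *bundle* $(n,p)$ consists of $k$ jobs of scale $n$ and index $p$, one of each color. The *waste* of a set of jobs is $1$ minus its total weight. Its *profile* is its sorted vector of weights, padded with zeros to length $k$.

**Lemma 4.**

*(a) Every bundle fits in a server and has waste $0$.*

*(b) A set of fewer than $k$ jobs has waste at least $1/(2k)$. A set that fits, contains a job of scale $n$, and is not a bundle has waste at least $u_n$.*

*(c) Bundles of scale $n$ with different indices have profiles at $\ell_\infty$-distance at least $\delta_n$.*

*Proof.* Part (a) holds because the $o_i$, the $\omega_i$ and the $B_i$ each sum to zero. The first claim of (b) follows from the bound on $|w-1/k|$.

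For the second claim, it remains to consider $k$ jobs that fit. Let $h$ be their waste, and let $\bar u$ be the largest $u_n$ among their scales. Their total size and total weight differ by at most $\bar u/2$, so $h\ge-\bar u/2$. It therefore suffices to show that $|h|\ge\bar u$ unless they form a bundle.

**Case 1: some color repeats.** If color $i$ occurs $\nu_i$ times, the $o$-terms sum to $\sum_{i\le d}(\nu_i-\nu_k)(k+1)^i$. The coefficients are not all zero and have absolute value at most $k$, so this is a nonzero integer. The terms containing $z_n$ total at most $1/16$ in absolute value. Hence $|h|\ge\kappa/2\ge\bar u$.

**Case 2: the colors are distinct, but the scales are not all equal.** Let $n$ be the smallest scale present. No nonempty proper subset of the $\omega_i$ sums to zero, so the $\omega$-terms of scale $n$ give a nonzero integer multiple of $z_n$. The other $\omega$-terms total at most $dz_{n+1}\le z_n/4$ in absolute value. By (8), the $f$-terms total at most $z_n/4$. Hence $|h|\ge\kappa z_n/2\ge\bar u$.

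**Case 3: the colors are distinct, and all scales equal $n$.** Let $p^i$ be the index of the job of color $i$. Then $h=-\kappa z_nf(y)$, where
$$y=\sum_{i\le d}B_i(p^i-p^k).$$
If $y\ne0$, then by (8) $f(y)$ is a nonzero multiple of $M^{-D}$, so $|h|\ge u_n$. If $y=0$, then $h=0$ and
$$\sum_{i=1}^k(p^i)^\top B_ip^i=\sum_{i\le d}(p^i-p^k)^\top B_i(p^i-p^k).$$
Unless all indices agree, this is a positive integer. The total size is then at least $1+\eta_n/2$, and the jobs do not fit. This proves (b).

For (c), the first blocks of $B_1p,\dots,B_dp$ are $p_1,\ 2p_1+p_2,\ \dots,\ 2p_1+p_d$, and these determine $p$. So if $p\ne p'$, some $B_i(p-p')$ has a nonzero entry among its first $m$. By (8), the two weights of color $i$ differ by at least $\delta_n$. The colors occupy disjoint ranges of weight, so these weights have the same position in the two profiles. ∎

By (a), the mean weight is $1/k$, and a random bundle satisfies (1) with $c=k$. Thus $\rho^\star=kL$.

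### E. Proofs of Theorems 1(b) and 2

**Lemma 5.** *Fix a scale and omit its subscript. Suppose $L\le J/8$ and $\epsilon/u+\varphi\le\pi/(128k^2)$. Then every policy with budget $\varphi$ has*
$$\underline Q\ge\frac{\pi J}{1024\,k\,(\epsilon/\delta+\varphi)}.$$

*Proof.* We may assume $\underline Q<\infty$. Let $t\to\infty$ along a sequence that attains $\underline Q$; all averages below are taken along this sequence. Let $N(t)\le Q(t)+kL$ be the number of jobs in the system. Then $N(t)=o(t)$ along the sequence. Indeed, $N$ grows only through arrivals, so a value of order $t$ must have been of that order for a time of order $t$, making the average diverge.

**The waste budget.** Every job in service departs at rate $1$. Consider any bounded predictable quantity attached to the jobs in service. By the martingale strong law, its sum over departures up to time $t$ differs by $o(t)$ from the time integral of its sum over jobs in service.

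Apply this first to the weight. The departed weight is $\lambda t/k+o(t)$, so the integrated waste of all servers is $\epsilon Lt+o(t)$. Next, *charge* each departure the waste of its server just before it. Waste is nonnegative and a server holds at most $k$ jobs, so the total charge is at most
$$k\epsilon Lt+o(t).\tag{9}$$

**The cost of moving.** Consider consecutive departures from one server, with no preemption there in between. Let $x,x'$ be the profiles just before them, and let $h,h'$ be their charges. Then
$$\|x-x'\|_\infty\le2k(h+h').\tag{10}$$
If either set has fewer than $k$ jobs, this follows from Lemma 4(b). Otherwise the sets differ in exactly one job, whose weight changes by $|h-h'|$, and sorting does not increase $\ell_\infty$-distance.

**Few bundles are visited.** Put
$$T=\frac{J}{32k^2L(\epsilon/\delta+\varphi)},\qquad a=\frac{\pi\lambda T}{J}.$$
Since $\lambda\ge kL/2$ and $\delta\ge u$,
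$$a\ge\frac{\pi}{64k(\epsilon/\delta+\varphi)}\ge2k.\tag{11}$$

In a window $(s-T,s]$, let $H$ be the total charge and $\Psi$ the number of preemptions. Let $V$ be the set of indices $p$ of our scale such that some departure in the window occurs from a server holding bundle $p$.

For each server, select one such departure for each index it visits. By Lemma 4(c), between successive selected departures the server either preempts or moves its profile by at least $\delta$. Summing (10) gives
$$|V|\le L+\Psi+4kH/\delta.$$
By (9), $H$ has average at most $k\epsilon LT$ over $s$. The average of $\Psi$ is at most $\varphi kLT$. So the average of $|V|$ is at most $J/4$.

**The other jobs wait.** Let $A_p$ count the arrivals of our scale with index $p$ in the window. It is Poisson with mean $a$, so
$$\mathbb E\min\{A_p,a\}\ge a-\sqrt a/2\ge a/2.$$
By Lemma 4(b), a job of our scale with index $p\notin V$ that departs in the window is charged at least $u$. Therefore
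$$N(s)\ge\sum_{p\notin V}A_p-\frac Hu\ge\sum_p\min\{A_p,a\}-a|V|-\frac Hu.$$

By ergodicity of the arrivals, the first term on the right has average at least $aJ/2$. The average of $a|V|$ is at most $aJ/4$. The average of $H/u$ is at most $k\epsilon LT/u\le2\lambda T\epsilon/u\le aJ/8$. So $N$ has average at least $aJ/8$.

Finally, (11) gives $kL\le kJ/8\le aJ/16$. Hence $\underline Q\ge aJ/16$, and (11) yields the stated bound. ∎

*Proof of Theorem 1(b).* Use only scale $1$, with $\pi_1=1$ and $m=1$. Let $b$ be the largest integer for which $\epsilon\le u_1/(256k^2)$; it exists when $a_k$ is small. With constants depending only on $k$,
$$b=\Theta(\epsilon^{-1/d}),\qquad J_1=\Theta(1/\epsilon),\qquad\epsilon/\delta_1=\Theta(\epsilon^\beta).$$
For small $a_k$, the assumption $\epsilon L\le a_k$ implies both $L\le J_1/8$ and $\varphi\le\ln^{-3}(1/\epsilon)\le1/(256k^2)$. Apply Lemma 5, and decrease $a_k$ if necessary. ∎

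*Proof of Theorem 2.* Use all scales, with $b_n=2^n$, $m_n=n$, and $\pi_n$ proportional to $2^{-n}J_n\eta_n$. With constants depending only on $k$,
$$J_n=2^{dn^2},\qquad u_n=2^{-dn^2-O(n)},\qquad\delta_n=2^{-n^2-O(n)},\qquad\pi_n=2^{-O(n)}.$$

Every $B_i$ is nonsingular, so by (8) distinct types of scale $n$ have weights at least $u_n$ apart. Their sizes thus have disjoint supports. Scale $n$ contributes to the density a continuous function of height $4\pi_n/(J_n\eta_n)=O(2^{-n})$. The sum converges uniformly, so $F$ has a continuous density.

Given a small $\epsilon$, take the largest $n$ with $\epsilon\le\pi_nu_n/(128k^2)$. Then
$$dn^2=\log_2(1/\epsilon)-O\big(\sqrt{\ln(1/\epsilon)}\big),$$
and $L\le J_n/8$ once $\epsilon$ is small enough. Lemma 5 with $\varphi=0$ gives
$$\underline Q\ge\frac{\pi_nJ_n\delta_n}{1024\,k\,\epsilon}=\epsilon^{-1}2^{(d-1)n^2-O(n)}\ge\epsilon^{-1-\beta}\exp\big(-C_k\sqrt{\ln(1/\epsilon)}\big).\qquad∎$$
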